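# Dueling Teams under Noise: Near-Optimal Sample Complexity and Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *dueling teams problem* of Cohen, Schmidt-Kraepelin and Mansour (2021), a learner arranges duels between disjoint teams of $k$ out of $n$ players and sees only a noisy winner. It seeks a *Condorcet winning team*, one that no disjoint team beats. Known guarantees under noise require either a uniform bias in all duels or a gap $\Delta$ between the $k$-th and $(k+1)$-th players. This gap can vanish even when the best team wins every duel.

We give the first gap-free guarantees, and they are optimal up to logarithmic factors. Suppose that team strengths are additive and that the winning probability is an unknown concave function of the lead in strength, as in the Bradley–Terry and Thurstone models. One efficient algorithm has regret $\tilde O(\sqrt{nkT})$ and finds an $\varepsilon$-approximate Condorcet winning team in $\tilde O(nk/\varepsilon^2)$ duels. It finds an exact one in $\tilde O(nk/\gamma^2)$ duels, where $\gamma$ is the advantage of the best team over its best opponent. These bounds depend neither on the size of the strengths nor on the slope of the function. Without additivity or concavity, we improve the known $\tilde O(n/\Delta^2)$ bound to $\tilde O(n/(k\Delta^2))$ for $n\ge3k$. We prove matching lower bounds for $n\ge5k$, and show that gap-free learning needs exponentially many duels if concavity is dropped.

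## 1 Introduction

Dueling bandits (Yue et al., 2012) describe learning from relative feedback: the learner chooses two actions and is told which one won. In sports and online games, however, the contestants are often teams, and one bit of feedback has to be attributed to many individuals. Cohen, Schmidt-Kraepelin and Mansour (2021), henceforth CSM, formalized this as the dueling teams problem. Its distinctive constraint is that nobody can play on both sides. Hence the learner cannot compare two players by giving them the same teammates.

CSM asked whether a Condorcet winning team can be found with polynomially many duels. For noiseless outcomes and additive strengths they showed that $O(nk\log k+k^5)$ duels suffice. By repetition, this extends to instances in which every duel has a known minimum bias. For general noise they obtained sample complexity and regret $\tilde O(n/\Delta^2)$, where $\Delta$ is the average effect of exchanging the $k$-th and $(k+1)$-th best players. They left the right dependence on the team size open.

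These results give no polynomial guarantee for the standard models of team competition. Under Bradley–Terry noise some duels may be almost fair, and $\Delta$ can be arbitrarily small for two reasons. The two players in question may be nearly tied, which is harmless for the task. Or their difference may be hidden by other players. For example, if player $i$ has strength $-3^i$ and $k\ge2$, then the weakest participant almost surely decides each duel. Here $\Delta$ is doubly exponentially small in $k$, although the best team almost never loses.

We determine the complexity of the noisy problem up to logarithmic factors. In the table, *consistent* instances are those of CSM. *Concave* instances have additive strengths and an unknown link function that is concave on the positive axis.

| Task | Instances | CSM | This paper |
|---|---|---|---|
| Regret after $T$ duels | concave | $\tilde O(n/\Delta^2)$ | $\tilde O(\min\{\sqrt{nkT},\,nk/\gamma\})$ |
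| $\varepsilon$-approximate Condorcet winning team | concave | no gap-free bound | $\tilde O(nk/\varepsilon^2)$ |
| Condorcet winning team | concave | $\tilde O(n/\Delta^2)$ | $\tilde O(nk/\gamma^2)$ |
| The $k$ best players, $n\ge 3k$ | consistent | $\tilde O(n/\Delta^2)$ | $\tilde O(n/(k\Delta^2))$ |

For $n\ge5k$, every entry in the last column is matched by a lower bound that holds even for a known Bradley–Terry link and small strengths. Thus an unknown link and unbounded strengths cost at most a logarithmic factor.

The first three rows form our main result. The difficulty is that a few exceptional players can decide nearly all duels and hide the differences among the rest. Those differences cannot be ignored, since they add up over $k$ positions. The exceptional players could be benched, but a duel needs $2k$ participants, so the learner may run out of players. Benching good players also causes regret.

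Our algorithm plays random duels and keeps a plus-minus score for each player. It discards players with low scores and benches players with high scores. We show that when neither is possible, the remaining players are nearly interchangeable, even $k$ at a time. One test duel then either certifies a winner or shows that the benching causes little regret. If instead too many players are benched, we show that their combined lead outweighs everything that is still hidden. The problem then reduces to choosing between two explicit teams. The algorithm never estimates a strength or the link.

Section 2 defines the model and Section 3 describes what plus-minus scores reveal. Section 4 treats consistent instances and Section 5 concave ones. Section 6 contains the lower bounds. Proofs not given in the main text are in Appendices A–D.

### 1.1 Related Work

**Dueling teams.** CSM is the closest work, and we know of no later improvement of its bounds. Our *frames* (Definition 8) adapt the certificate behind their noiseless algorithm, in which large differences between players pay for unresolved small ones. Our subroutine *Weigh* retires opponents one at a time, as their *CondorcetWinning2* does. Their tests read off the exact winners of nearly balanced duels, which can be arbitrarily expensive under noise.

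**Top-$k$ and combinatorial bandits.** Successive accepts and rejects are due to Bubeck et al. (2013), and scoring against a random active opponent to Yue and Joachims (2011). Rejwan and Mansour (2020) test many arms at once when the sum of their rewards is observed. Agarwal et al. (2021) use random groups for bi-Lipschitz rewards and obtain regret $\tilde O(k\sqrt{nkT})$. The last two works observe numerical rewards of single sets.

**Dueling bandits with utilities.** Much work aims to reduce the dependence on the smallest slope of the link; see Faury et al. (2020) for logistic bandits, and Ben Yahmed et al. (2026) and Zhang et al. (2026) for duels. These results use a known link and bounded utilities, and they do not impose disjointness.

**Comparisons of groups.** Additive team strengths underlie the rating methods of Herbrich et al. (2006) and Huang et al. (2008), which fit given match data. Kane et al. (2019) and Cohen-Addad et al. (2025) study noiseless comparisons of sums that may overlap.

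## 2 The Dueling Teams Problem

There are $n\ge2k$ players, labelled $1,\dots,n$ from best to worst. The labels are hidden from the learner. A *team* is a set of $k$ players. We encode a duel between disjoint teams $A$ and $B$ by $\sigma=\mathbf 1_A-\mathbf 1_B$. Its outcome is $o=1$ if $A$ wins and $o=-1$ otherwise. Given the past, $o$ has mean $F(\sigma)$, where $F(-\sigma)=-F(\sigma)$. We write $F^{ij}(\sigma)$ for the value of $F$ after entries $i$ and $j$ of $\sigma$ are exchanged.

**Consistent instances:** CSM assume a total order on teams that is consistent with the order on players and satisfies strong stochastic transitivity. They show in their Appendix A that this implies

$$\big(F(\sigma)-F^{ij}(\sigma)\big)(\sigma_i-\sigma_j)\ge0\qquad\text{for all }\sigma\text{ and }i<j.\tag{1}$$

We use only (1). For a uniformly random duel $\sigma$ and $n>2k$, put $\mu(i,i)=0$ and

$$\mu(i,j)=\mathbb E[F\mid\sigma_i=1,\sigma_j=-1],\qquad \nu=\mathbb E[F-F^{k,k+1}\mid\sigma_k=1,\sigma_{k+1}=0].$$

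In this notation, the gap of CSM is $\Delta=\mu(k,k+1)/4+\nu/8$.

**Concave instances:** The players have real strengths $v_1\ge\dots\ge v_n$. We write $v(A)=\sum_{i\in A}v_i$ and assume

$$F(\sigma)=\varphi\big(v(A)-v(B)\big).$$

The *link* $\varphi:\mathbb R\to[-1,1]$ is odd, nondecreasing, and concave on $[0,\infty)$. It may jump at $0$. The learner knows neither $v$ nor $\varphi$.

Examples are the Bradley–Terry link $\tanh(x/2)$, the Thurstone link, and any link obtained by adding symmetric unimodal noise to the difference in strength. Noiseless outcomes and outcomes flipped with a fixed probability below $1/2$ are also included. Concave instances satisfy (1). We often use that $\varphi(x+y)\le\varphi(x)+\varphi(y)$ for $x,y\ge0$.

**Loss and regret:** The *loss* of a team is

$$\ell(A)=\max\Big\{0,\ \max_{B\cap A=\emptyset}F(\mathbf 1_B-\mathbf 1_A)\Big\}.$$

A team is *Condorcet winning* if its loss is $0$. The regret of a duel $(A,B)$ is $\min\{\ell(A),\ell(B)\}$, and $R_T$ is the total regret of the first $T$ duels. For $k=1$ this is the weak regret of Yue et al. (2012), up to a factor of two.

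CSM measure regret against the team $[k]$, even when it overlaps the team played. No gap-free sublinear bound exists for that benchmark, because $[k]$ cannot be identified in their four-player example. We therefore measure against disjoint opponents, as in the definition of a Condorcet winning team.

The *Condorcet gap* of a concave instance is $\gamma=\varphi\big(v([k])-v([2k]\setminus[k])\big)$. A *lineup* is a set $S$ of $2k$ players, and its *deficit* is $D(S)=v([2k])-v(S)$. Two disjoint teams have total strength at most $v([2k])$, which gives the following.

**Observation 1.** *If $2v(A)\ge v([2k])-x$ with $x\ge0$, then $\ell(A)\le\varphi(x)$. In particular, a duel with lineup $S$ has regret at most $\varphi(D(S))$, and a side that leads by at least $D(S)$ in strength is Condorcet winning.*

## 3 Plus-Minus Scores: What Random Duels Reveal

This section concerns concave instances. Our basic inequality bounds the effect of a large change in strength by the bias of one duel and the effect of a small change on that duel.

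**Lemma 2 (Amplification).** *If $0\le d\le|\alpha-\alpha'|$ and $\lambda\ge1$, then*

$$\varphi(\lambda d)\le|\varphi(\alpha)|+\lambda\,|\varphi(\alpha)-\varphi(\alpha')|.$$

A *random duel on a pool* $W$ is a uniformly random duel among the players of $W$. The *plus-minus score* of player $i$ is the sum of $o\,\sigma_i$ over the duels played. Let $\mathcal E_{xy}$ be the event that $x$ and $y$ play on opposite sides. For a random duel on $W$, define

$$b_i=\mathbb E[F\sigma_i],\qquad b_i^{xy}=\mathbb E[F\sigma_i\mathbf 1_{\mathcal E_{xy}}].$$

These means compare players, and they also compare differences between players.

**Lemma 3.** *(a) Let $i<j$ be in $W$, and let the event $\mathcal E$ be invariant under exchanging $i$ and $j$. Then*

$$0\le\mathbb E[F(\sigma_i-\sigma_j)\mathbf 1_{\mathcal E}]\le b_i-b_j\qquad\text{and}\qquad\mathbb E|F-F^{ij}|\le2(b_i-b_j).$$

*(b) If $u,z,x,y\in W$ are distinct and $0\le v_u-v_z\le|v_x-v_y|$, then $b_u^{xy}-b_z^{xy}\le|b_x-b_y|$.*

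Two players with equal means may have very different strengths. This cannot happen when the means are nearly equal throughout the pool.

**Lemma 4 (Flatness).** *For all $a,z\in W$,*

$$\varphi(k|v_a-v_z|)\le6\sum_{i\in W}|b_i-b_z|+2|W|\,|b_a-b_z|.$$

*If $F$ is replaced by $\varphi(\sum_iv_i\sigma_i+\xi d_0)$, for a real $d_0$ and an independent uniform sign $\xi$, the same bound holds with $2|\mathbb E[F\xi]|$ added on the right.*

We also use a second kind of experiment. Partition a lineup into pairs of groups $(X_j,X_j')$ with $|X_j|=|X_j'|$, and put $d_j=v(X_j)-v(X_j')$. A *sign duel* draws independent uniform signs $\xi_j$, sends $X_j$ to side $\xi_j$, and sends $X_j'$ to the other side. The score of pair $j$ changes by $o\,\xi_j$, which has mean

$$c_j=\mathbb E\Big[\xi_j\,\varphi\Big(\sum_id_i\xi_i\Big)\Big].$$

Part (a) below is the familiar monotonicity of Chow parameters (Chow, 1961).

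**Lemma 5.** *(a) We have $c_j\ge0$ if $d_j\ge0$, and $c_j\le0$ if $d_j\le0$. If $|d_i|\le|d_j|$, then $|c_i|\le|c_j|$.*

*(b) For every set $J$ of pairs,*

$$\varphi\Big(\sum_{j\notin J}|d_j|\Big)\le\varphi\Big(\sum_{j\in J}|d_j|\Big)+4\sum_{j\notin J}|c_j|.$$

## 4 Gap-Dependent Setting

The reduction of CSM spends four team duels on one comparison between two players. In fact, one team duel can serve as $k$ comparisons.

**Theorem 6.** *Let $n\ge3k$ and $\delta\in(0,1/2)$. There is an algorithm, not given $\Delta$, that on every consistent instance with $\Delta>0$ has probability at least $1-\delta$ of returning $[k]$ within*

$$O\Big(\frac{n}{k\Delta^2}\,\log n\,\log\frac{n\log(2/\Delta)}{\delta}\Big)$$

*duels.*

The algorithm maintains a set $W$ of undecided players, of whom $k'$ belong to $[k]$. It estimates

$$\beta(i)=\frac1{|W|}\sum_{c\in W}\mu(i,c)\qquad(i\in W).$$

To do so, it draws $c$ uniformly from $W$ and plays a uniformly random duel on $[n]$ subject to $\sigma_c=-1$. Then $\frac{n-1}{k}\,o\,\mathbf 1[\sigma_i=1]$ is an unbiased estimate of $\beta(i)$, for all $i\in W$ at once.

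Attempt $j=1,2,\dots$ sets $\eta=2^{-j}$ and starts from $W=[n]$ and $k'=k$. It works in batches of $\lceil K(n/k)\eta^{-2}\ln(nj/\delta)\rceil$ duels, where $K$ is a large constant. After each batch it uses the averages from that batch as follows.

1. It accepts the players whose estimate exceeds the $(k'+1)$-th largest by more than $\eta/5$.
2. It rejects the players whose estimate is below the $k'$-th largest by more than $\eta/5$.
3. It updates $W$ and $k'$. If $k'\in\{0,|W|\}$, it returns the resulting team. Otherwise, if the batch decided fewer than a quarter of the undecided players, it starts the next attempt.

Appendix B shows that every attempt with $\eta\le\Delta$ succeeds.

## 5 Gap-Free Setting

We now prove the main result.

**Theorem 7.** *There is an algorithm that is given only $n\ge2k$, $k$ and $\delta\in(0,1/2)$, and uses polynomial time per duel, with the following property. On every concave instance, with probability at least $1-\delta$, all of the following hold.*

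*(a) For every $T$, we have $R_T=O\big(\sqrt{nkT\log(nT/\delta)}\big)$.*

*(b) For every $\varepsilon\in(0,1)$, it recommends a team of loss at most $\varepsilon$ after $O\big(\frac{nk}{\varepsilon^2}\log\frac{n}{\varepsilon\delta}\big)$ duels.*

*(c) Any team it certifies is Condorcet winning. If $\gamma>0$, it certifies a team within $O\big(\frac{nk}{\gamma^2}\log\frac{n}{\gamma\delta}\big)$ duels, and $R_T=O\big(\frac{nk}{\gamma}\log\frac{n}{\gamma\delta}\big)$ for every $T$.*

*The implied constants are absolute.*

The algorithm runs in epochs with accuracies $\varepsilon=\frac12,\frac14,\dots$. For a large absolute constant $K$, an epoch uses

$$L=20\ln\frac{Kn}{\varepsilon\delta},\qquad t=\Big\lceil\frac{KnkL}{\varepsilon^2}\Big\rceil,\qquad\rho(s)=\sqrt{2sL}.$$

The algorithm carries a set $N$ of *survivors* from epoch to epoch, initially $N=[n]$, until it finds the following object.

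**Definition 8.** A *frame* consists of disjoint sets $U,Q,Z$ with $1\le q=|U|\le|Z|$ and $|Q|=2(k-q)$ that satisfy two conditions, where $g=2v(U)+v(Q)-v([2k])$.

1. Every member of $U$ is strictly stronger than every member of $Z$.
2. At least $q$ members $z$ of $Z$ satisfy $v_u-v_z\le g$ for all $u\in U$.

A frame has $g>0$. So by Observation 1, $U$ together with the stronger half of any equal split of $Q$ is Condorcet winning. Condition 2 helps when the learner cannot tell which half is stronger. For every $Z'\subseteq Z$ of size $q$, the definition of $g$ gives

$$D(U\cup Q\cup Z')=v(U)-v(Z')-g.\tag{2}$$

An epoch that starts without a frame runs *Shrink*, followed by *Test* if *Shrink* finds no frame. Once a frame is found, that epoch and every later one run *Weigh* and then *Split* on it. When a subroutine certifies a team, the algorithm recommends that team and plays it in all further duels.

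The lemmas below hold on a *good event* of probability at least $1-\delta$, on which all scores are close to their means. It is defined in Appendix C. Outside this event a prescribed choice may be impossible, and the algorithm then plays arbitrarily.

**The Shrink Subroutine.** *Shrink* works in phases. A phase starts with $m=|N|$ and is called *small* if $m<3k$ and *large* otherwise. It sets

$$t_m=\lceil KmkL/\varepsilon^2\rceil,\qquad\tau=6\sqrt{kt_mL/m}.$$

It maintains a set $H$ of *doubtful* players, initially $N$, and a set $V$ of benched *stars*, initially empty. At all times we write

$$W=N\setminus V,\qquad r=|N|-2k,\qquad h=|H|-r.$$

Thus $r$ survivors are in excess, and $h$ places among the best $2k$ remain to be filled from $H$.

Each round plays a random duel on $W$. Let $\hat b_i$ be the plus-minus score of $i$ in the current phase, and let $\hat b_i^{xy}$ be the part of it earned while $x$ and $y$ were opponents. After each duel, let $\theta$ be the $(r+1)$-th smallest score in $W$, and perform these steps in order.

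1. Remove from $N$ and $H$ every $i\in W$ with $\hat b_i<\theta-2\tau$.
2. Remove from $H$ every $i$ with $\hat b_i>\theta+2\tau$.
3. Add to $V$ every $u\in W$ with $\hat b_u>\theta+4\tau$. In a small phase, require also that $\hat b_u^{xy}-\hat b_z^{xy}>8\tau$ for all distinct $x,y,z\in H$.
4. If $|N|\le m/2$ or $|N|<3k\le m$, start a new phase.
5. Otherwise let $q=\min\{h,r+1\}$. If $|V|\ge q$, choose $U\subseteq V$ of size $q$ and return $(U,Q,Z)$, defined as follows.
   - If $q=h$, let $Z=H$ and $Q=N\setminus(U\cup H)$.
   - If $q<h$, choose disjoint $Z,O\subseteq H$ of sizes $r+1$ and $r$, and let $Q=N\setminus(U\cup Z\cup O)$.

If a phase completes $t_m$ rounds without restarting or returning, *Shrink* ends with a *flat pool* $W$.

**Lemma 9.** *Shrink performs $O(t)$ duels, all within $N$, and preserves $[2k]\subseteq N$. Any triple it returns is a frame. If it ends with a flat pool, then $|V|<k$, $|W|\ge2k$, player $2k$ is in $W$, every star is stronger than player $2k$, and*

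$$\varphi\Big(k\big(\max_{i\in W}v_i-\min_{i\in W}v_i\big)\Big)\le\varepsilon.$$

**The Test Subroutine.** Given a flat pool, complete $V$ to a team $A$ using players from $W$, and choose a team $B\subseteq W\setminus A$. Play $(A,B)$ for $t$ rounds. Certify $A$ if the average outcome exceeds $2\varepsilon$. Otherwise recommend $A$.

**Lemma 10.** *We have $\ell(A)\le\varepsilon$, and $A$ is Condorcet winning if it is certified. If it is not certified, then $\gamma\le5\varepsilon$ and every team within $N$ has loss at most $5\varepsilon$.*

The last statement is what makes the next epoch cheap in terms of regret.

**The Weigh Subroutine.** Given a frame, fix an equal split $Q=X\cup X'$ and put $Y=v(X)-v(X')$. Pair the members of $U$ with distinct partners from $Z$. For up to $t$ rounds, play sign duels on these $q$ pairs and the *block* $(X,X')$. After each round, perform these steps.

1. If, for some $s$, the score of the block over the last $s$ rounds exceeds $\rho(s)$ in absolute value, stop. Certify $U\cup X$ if that score is positive, and $U\cup X'$ if it is negative.
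2. Otherwise consider each current pair $(u,z)$, and let $s$ be the number of rounds since it was formed. If its score over these rounds exceeds $3\rho(s)$, *retire* $z$ and give $u$ a new partner from $Z$ that has not been used in this call. If none is left, stop and certify $U\cup X$.

If nothing is certified, recommend $U\cup X$. Let $Z_s$ be the set of partners in round $s$, and put

$$f_s=\varphi\big(|Y|+v(U)-v(Z_s)\big).$$

**Lemma 11.** *Any team certified by Weigh is Condorcet winning. Every duel on the lineup of round $s$ has regret at most $f_s$, and $\sum_sf_s\le\varepsilon t$. If nothing is certified, then $\ell(U\cup X)\le\varphi(|Y|)\le\varepsilon$.*

**The Split Subroutine.** *Weigh* may fail to certify because its split of $Q$ happens to be nearly even. *Split* ensures that an epoch fails only if $\gamma=O(\varepsilon)$.

First it selects a lineup. For every partner set $Z'$ that *Weigh* used for at least $t/(2n)$ rounds, it plays $(U\cup X,Z'\cup X')$ for $\lceil t/(2n)\rceil$ rounds. It sets $S=U\cup Q\cup Z'$ for the $Z'$ with the smallest average outcome.

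Next it takes three perfect matchings of $S$ whose union, as a multigraph, has second largest adjacency eigenvalue at most $2\sqrt2$. These exist on every even number of vertices (Marcus et al., 2018, Theorem 1.1) and can be found in polynomial time (M. B. Cohen, 2016). For each matching it does the following.

1. Play $t$ sign duels on the $k$ pairs. Call a pair *resolved* if its score exceeds $\rho(t)$ in absolute value.
2. Form two duels on $S$. In both, the first team gets the player favored by the score in each resolved pair. The unresolved pairs are divided arbitrarily in one duel and in the opposite way in the other.
3. Play each of these duels $t$ times. If an average outcome exceeds $6\varepsilon$ in absolute value, certify the favored side.

**Lemma 12.** *Split performs $O(t)$ duels with total regret $O(\varepsilon t)$. Any team it certifies is Condorcet winning. If it certifies nothing, then $\gamma=O(\varepsilon)$.*

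*Proof of Theorem 7.* Every epoch has $O(t)$ duels. An epoch that ends without certifying has at least $t$ duels, because it completes *Test* or *Weigh*. Such an epoch recommends a team of loss at most $\varepsilon$, and it can occur only if $\gamma=O(\varepsilon)$. As $t$ grows geometrically, this proves (b) and the sample bound in (c).

Each duel of *Shrink* or *Test* has regret at most $10\varepsilon$. This is trivial in the first epoch, and later it follows from Lemma 10 for the preceding epoch. With Lemmas 11 and 12, every epoch has regret $O(\varepsilon t)$. Hence the total regret through the epoch of accuracy $\varepsilon$ is $O(nkL/\varepsilon)$. No regret is incurred after certification, so (c) follows.

For (a), consider the last epoch begun by time $T$. If it is the first, then $R_T\le\min\{T,O(nkL)\}=O(\sqrt{nkLT})$. Otherwise the preceding epoch was completed, so $T=\Omega(nkL/\varepsilon^2)$, and again $R_T=O(nkL/\varepsilon)=O(\sqrt{nkLT})$. In both cases $L=O(\log(nT/\delta))$. ∎

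## 6 Extensions and Discussion

**Lower Bounds.** One family of instances matches all our upper bounds.

**Theorem 13.** *Let $n\ge5k$ and $0<\gamma\le2/5$. There is a distribution over Bradley–Terry instances, all with Condorcet gap $\gamma$ and $\Delta=\Theta(\gamma/k)$, such that the following hold for every learner and every $t\le nk/(3600\gamma^2)$.*

*(a) A team recommended after at most $t$ duels has loss greater than $\gamma/4$ with probability at least $1/3$.*

*(b) Duel number $t+1$ has expected regret at least $\gamma/10$.*

Part (a) shows that $\Omega(nk/\gamma^2)=\Omega(n/(k\Delta^2))$ duels are needed to find any Condorcet winning team with error probability below $1/3$. Taking $\gamma=4\varepsilon$ gives $\Omega(nk/\varepsilon^2)$ for loss $\varepsilon$. Part (b) gives total regret $\Omega(nk/\gamma)$. For $T\ge nk$, taking $\gamma=\sqrt{nk/T}/60$ gives $\mathbb E R_T\ge\sqrt{nkT}/600$.

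**The Role of Concavity.** Every odd nondecreasing link satisfies strong stochastic transitivity. Even together with additivity, that assumption is too weak for gap-free learning.

**Proposition 14.** *Let $n\ge5k$. There are an odd nondecreasing link and a distribution over additive strengths with $\gamma=1$ for which finding a team of loss less than $1$ with probability $1/2$ requires $e^{\Omega(k)}$ duels.*

The instances in both results have ties. An arbitrarily small fixed perturbation of the strengths makes the order on teams strict and preserves the asymptotic bounds.

**Open Questions.** We have not determined the logarithmic factors, and our lower bounds do not cover $2k\le n<5k$. The bounds of Theorem 7 are optimal for the class of concave links, though particular links may allow better ones. It would also be interesting to replace concavity by subadditivity, which corresponds to the stochastic triangle inequality of Yue et al. (2012).

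## Appendix

## A Proofs of Section 3

*Proof of Lemma 2.* By oddness we may assume $\alpha\ge0$, and by monotonicity that $\alpha'=\alpha\pm d$. We claim that

$$|\varphi(\alpha)-\varphi(\alpha')|\ge\varphi(\alpha+d)-\varphi(\alpha).$$

For $\alpha'=\alpha+d$ this is an equality. For $\alpha'=\alpha-d\ge0$ it follows from concavity. For $\alpha'=\alpha-d<0$, subadditivity gives

$$\varphi(\alpha)+\varphi(d-\alpha)\ge\varphi(d)\ge\varphi(\alpha+d)-\varphi(\alpha).$$

Finally, $\varphi(\lambda d)\le\varphi(\alpha+\lambda d)\le\varphi(\alpha)+\lambda(\varphi(\alpha+d)-\varphi(\alpha))$ by concavity. ∎

*Proof of Lemma 3.* (a) Exchanging $i$ and $j$ preserves the law of $\sigma$. With (1), this gives

$$\mathbb E[F(\sigma_i-\sigma_j)\mathbf 1_{\mathcal E}]=\tfrac12\mathbb E\big[|F-F^{ij}|\,|\sigma_i-\sigma_j|\,\mathbf 1_{\mathcal E}\big].\tag{3}$$

Both claims follow, since $F=F^{ij}$ unless $|\sigma_i-\sigma_j|\ge1$.

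(b) Partition $\mathcal E_{xy}$ into orbits under the exchanges $(u\,z)$ and $(x\,y)$. On an orbit, the argument of $\varphi$ is $\omega\pm\alpha\pm\beta$ with independent uniform signs. Here $\omega$ is fixed and

$$\alpha=\tfrac12(v_u-v_z)|\sigma_u-\sigma_z|\le\beta=|v_x-v_y|.$$

Expanding the four values shows that the average of $|F-F^{xy}|-|F-F^{uz}|$ on the orbit is

$$\varphi(\omega+\beta-\alpha)-\varphi(\omega-\beta+\alpha)\ge0.$$

By (3),

$$b_u^{xy}-b_z^{xy}\le\mathbb E\big[|F-F^{uz}|\mathbf 1_{\mathcal E_{xy}}\big]\le\mathbb E\big[|F-F^{xy}|\mathbf 1_{\mathcal E_{xy}}\big]\le|b_x-b_y|.\qquad∎$$

*Proof of Lemma 4.* We prove the version with $\xi$, for which (3) still holds. Write $w=|W|$, $\Sigma=\sum_i|b_i-b_z|$ and $c=|\mathbb E[F\xi]|$. By monotonicity, flipping $\xi$ changes $F$ by $2c$ in expected absolute value.

*Step 1: a random duel has small bias.* Let $e_1$ be the expected absolute change of $F$ when two random opponents are exchanged. If $w>2k$, let $e_0$ be the same quantity for a random participant and a random non-participant. By oddness, $e_0$ does not depend on the participant's side.

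Exchanging opponents can be done by three exchanges of the second kind, using one random non-participant. Each intermediate duel is uniformly distributed, and so is the pair exchanged in it. Hence $e_1\le3e_0$. Counting ordered pairs and using Lemma 3(a),

$$kw\,e_1\le2k^2e_1+4k(w-2k)e_0=\sum_{i\ne j}\mathbb E|F-F^{ij}|\le4w\Sigma.$$

For $w=2k$ the term with $e_0$ is absent and the same bound holds.

Now match the two sides at random, exchange the $k$ pairs one by one, and flip $\xi$. This turns $F$ into $-F$. So $2\mathbb E|F|\le ke_1+2c$, and therefore $\mathbb E|F|\le2\Sigma+c$.

*Step 2: the bias remains small when $z$ plays.* For every $j\in W$, exchanging $j$ and $z$ gives

$$\mathbb E\big[|F|\mathbf 1_{\sigma_z\ne0}\big]\le\mathbb E\big[|F|\mathbf 1_{\sigma_j\ne0}\big]+2|b_j-b_z|.$$

Averaging over $j$ yields

$$\mathbb E\big[|F|\mathbf 1_{\sigma_z\ne0}\big]\le\frac{2k}{w}\mathbb E|F|+\frac{2\Sigma}{w}\le\frac{2k}{w}(3\Sigma+c).$$

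*Step 3: amplification.* Let $a\ne z$. The event $\{\sigma_z\ne0,\ \sigma_a\ne\sigma_z\}$ has probability $\frac{2k}{w}\cdot\frac{w-k}{w-1}\ge\frac kw$. On this event, Lemma 2 gives $\varphi(k|v_a-v_z|)\le|F|+k|F-F^{az}|$. Taking expectations,

$$\frac kw\,\varphi(k|v_a-v_z|)\le\frac{2k}{w}(3\Sigma+c)+2k|b_a-b_z|.\qquad∎$$

*Proof of Lemma 5.* Let $F=\varphi(\sum_id_i\xi_i)$, and let $F^j$ be its value after flipping $\xi_j$.

(a) We have $c_j=\frac12\mathbb E[\xi_j(F-F^j)]$, and the integrand has the weak sign of $d_j$. In particular, $|c_j|=\frac12\mathbb E|F-F^j|$. For the comparison, we may reorient the pairs so that $0\le d_i\le d_j$. Exchanging $\xi_i$ and $\xi_j$ then gives $c_j-c_i\ge0$, exactly as in (3).

(b) Put

$$\kappa=\sum_{j\notin J}|c_j|,\qquad \Lambda=\sum_{j\notin J}|d_j|,\qquad P=\sum_{j\in J}d_j\xi_j,\qquad I=\sum_{j\notin J}d_j\xi_j.$$

Flipping the signs outside $J$ one by one shows that $\mathbb E|\varphi(P+I)-\varphi(P-I)|\le2\kappa$. Since $\varphi(P)$ lies between these two values,

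$$\mathbb E|F|\le\mathbb E|\varphi(P)|+2\kappa\le\varphi\Big(\sum_{j\in J}|d_j|\Big)+2\kappa.$$

We may assume $\Lambda>0$. For $j\notin J$ with $d_j\ne0$, Lemma 2 with $d=|d_j|$ and $\lambda=\Lambda/|d_j|$ gives

$$\frac{|d_j|}{\Lambda}\big(\varphi(\Lambda)-|F|\big)\le|F-F^j|.$$

Summing over $j$ and taking expectations gives $\varphi(\Lambda)\le\mathbb E|F|+2\kappa$. ∎

## B Proofs of Section 4

*Proof of Theorem 6.* The function $\mu$ is antisymmetric. For $i<j$ and every $c$, we have

$$\mu(i,c)\ge\mu(j,c).\tag{4}$$

Indeed, for $c\notin\{i,j\}$ the difference is $\mathbb E[F-F^{ij}\mid\sigma_i=1,\sigma_c=-1]$, which is nonnegative by (1). For $c\in\{i,j\}$, use $2\mu(i,j)=\mathbb E[F-F^{ij}\mid\sigma_i=1,\sigma_j=-1]\ge0$. So $\beta$ is nonincreasing in the label.

A single estimate has absolute value and variance at most $n/k$. By Bernstein's inequality and the choice of $K$, an average in attempt $j$ has error greater than $\eta/10$ with probability at most $\delta/(2n^2j^2)$. An attempt has at most $n$ batches. Thus, with probability at least $1-\delta$, no such error ever occurs. Assume this event.

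All decisions are then correct. Moreover, a player is rejected if its $\beta$ is at least $\eta/2$ below that of every member of $W\cap[k]$. The symmetric statement holds for acceptance.

Now let $\eta\le\Delta$. By the formula for $\Delta$, one of two cases applies.

*Case 1: $\nu\ge4\Delta$.* In the first batch $W=[n]$, so $\beta(i)=\frac{n-1}{n}\mathbb E[F\mid\sigma_i=1]$. By (1),

$$\beta(k)-\beta(k+1)=\frac{n-1}{n}\mathbb E[F-F^{k,k+1}\mid\sigma_k=1]\ge\frac{n-2k}{n}\nu\ge\frac{4\Delta}{3}.$$

Hence this batch decides every player.

*Case 2: $\mu(k,k+1)\ge2\Delta$.* By (4) and antisymmetry, $\mu(a,c)\ge2\Delta$ whenever $a\le k<c$. Consider any batch. Suppose that $C=W\setminus[k]$ contains at least half of $W$; the other possibility is symmetric. Let $C'$ consist of the best $\lceil|C|/2\rceil$ members of $C$, and let $a$ be the worst member of $W\cap[k]$. By (4), every $c\in C'$ satisfies

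$$\beta(a)-\beta(c)\ge\frac1{|W|}\sum_{c'\in C'}\big(\mu(a,c')-\mu(c,c')\big).$$

When we average over $c\in C'$, the terms $\mu(c,c')$ cancel. The average is therefore at least $2\Delta|C'|/|W|\ge\eta/2$. So the worst member of $C'$ and all worse players are rejected. They form at least a quarter of $W$.

In both cases the attempt returns $[k]$. Every attempt has $O(\log n)$ batches, and summing their geometrically growing sizes gives the bound. ∎

## C Proofs of Section 5

**The good event.** We first record a deterministic fact about *Shrink*. The sets $V$ and $H$ are disjoint subsets of $N$, so

$$|V|+h\le2k.\tag{5}$$

Whenever steps 4 and 5 do not fire, we have $|V|<h$, $|V|\le r$ and $|N|>m/2$. Hence $|V|<k$ and $|W|\ge\max\{2k,m/2-k\}\ge m/3$.

Let $\bar b_i$ and $\bar b_i^{xy}$ be the sums of $b_i$ and $b_i^{xy}$ over the rounds of the current phase so far. Each term refers to the pool of its own round. The good event requires the following in all epochs.

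1. In *Shrink*, $|\hat b_i-\bar b_i|\le\tau$ and $|\hat b_i^{xy}-\bar b_i^{xy}|\le\tau$ at all times.
2. In *Weigh*, over every interval of $s$ rounds, the score of the block and of each of the $q$ pair positions is within $\rho(s)$ of the sum of its conditional means. In *Split*, the same holds for the total score of each pair.
3. Every average outcome of a repeated duel in *Test* or *Split* is within $\varepsilon$ of its mean.

For item 1, put $\omega=kt_m/m\ge L$. Each error is a martingale with increments at most $2$ in absolute value. Its total conditional variance is at most $6\omega$, because a player takes part in a round with probability at most $6k/m$. Since $\tau=6\sqrt{\omega L}\le6\omega$, the maximal inequality of Freedman (1975) bounds its failure probability by

$$2\exp\Big(-\frac{\tau^2}{12\omega+4\tau/3}\Big)\le2e^{-L}.$$

The Azuma–Hoeffding inequality gives the same bound for each requirement in items 2 and 3. An epoch has $O(n^4+nt^2)$ requirements. By the choice of $L$, for large $K$ they all hold except with probability $\varepsilon\delta$. These probabilities sum to at most $\delta$.

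*Proof of Lemma 9.* The size $m$ at least halves between consecutive large phases. A small phase never restarts, since $|N|\ge2k>m/2$. So the sizes sum to $O(n)$, and there are $O(t)$ duels.

**Part I: invariants.** We claim that $[2k]\subseteq N$, that $N\setminus[2k-1]\subseteq H$, and that every star is strictly stronger than every member of $H$.

All current members of $W$ have been in the pool throughout the phase. By Lemma 3(a), $\bar b_i$ is therefore nonincreasing in $i$ on $W$. Inductively, player $2k$ is the $(r+1)$-th worst member of $W$, so $|\theta-\bar b_{2k}|\le\tau$. A player removed in step 1 has $\bar b_i<\bar b_{2k}$, hence $i>2k$. A player removed in step 2 has $\bar b_i>\bar b_{2k}$, hence $i<2k$. A new star $u$ has $\bar b_u>\bar b_z$, and so $v_u>v_z$, for all $z\in H$. This proves the claim.

After each update, the thresholds also give

$$|\bar b_x-\bar b_y|\le6\tau\quad(x,y\in H),\qquad|\bar b_i-\bar b_z|\le8\tau\quad(z\in H,\ i\in W,\ \hat b_i\le\theta+4\tau).\tag{6}$$

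By Lemma 3(a), the differences $b_i-b_z$ have the same weak sign in every round. So (6) also bounds the sums of their absolute values.

In a small phase, every star $u$ satisfies

$$v_u-v_z>|v_x-v_y|\qquad\text{for all distinct }x,y,z\in H.\tag{7}$$

Otherwise, Lemma 3(b) and (6) would give $\hat b_u^{xy}-\hat b_z^{xy}\le8\tau$ at the time $u$ became a star. Since $H$ only shrinks, (7) remains true afterwards.

**Part II: frames.** The sizes in step 5 are as required, and condition 1 of Definition 8 is an invariant. We check condition 2.

Suppose $q=h$. Then $Z^*=H\cap[2k]$ has $q$ members and $U\cup Q\cup Z^*=[2k]$. By (2), $g=v(U)-v(Z^*)$. By condition 1, this is at least $v_u-v_z$ for all $u\in U$ and $z\in Z^*$.

Suppose $q=r+1<h$. By (5) we have $q<k$, so $|N|<3k$. Step 4 did not fire, so the phase is small and (7) applies. The lineup $S=N\setminus O$ can be turned into $[2k]$ by at most $r$ replacements. Each replaces some $y\in H\setminus O$ by some $x\in O$.

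For all $u'\in U$ and $z'\in Z$, such a replacement satisfies $v_x-v_y\le v_{u'}-v_{z'}$. This follows from (7) if $z'\ne y$, and from $v_{u'}>v_x$ if $z'=y$. Given $u\in U$ and $z\in Z$, match the remaining $r$ members of $U$ with the remaining $r$ members of $Z$. This gives

$$D(S)\le v(U\setminus\{u\})-v(Z\setminus\{z\}).$$

By (2), $g\ge v_u-v_z$.

**Part III: flat pools.** Suppose the phase completes its $t_m$ rounds. Let $R$ be the range of the strengths in the final pool. We show that

$$t_m\,\varphi(kR)=O(m\tau),\tag{8}$$

with a constant independent of $K$. Since $m\tau/t_m\le6\varepsilon/\sqrt K$, this proves the lemma for large $K$. Below, a sum over the rounds of a player runs over the rounds in which that player is in the pool.

*Case 1: the phase is large, or the final $H$ has at most two members.* Let $z$ be player $2k$. We claim that, for every $i$, the sum of $|b_i-b_z|$ over the rounds of $i$ is at most $8\tau+2$.

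In a large phase, every player who remains in the pool after an update has score at most $\theta+4\tau$. So (6) covers all rounds of $i$ except possibly the last, which adds at most $2$.

Now suppose the final $H$ has at most two members. Since $h\ge1$, we have $\min\{h,r+1\}=1$, so $V$ is empty. The extra requirement in step 3 is vacuous at the last update. Hence (6) applies to every member of the final pool. Every other player was removed in step 1 and belonged to $H$ until then. This proves the claim.

Apply Lemma 4 in each round to $z$ and a member $a$ of the final pool. Summing over the rounds gives $t_m\varphi(k|v_a-v_z|)\le8m(8\tau+2)$. Subadditivity yields (8).

*Case 2: the phase is small, and the final $H$ contains distinct players $x,y,z$.* Here $k\ge2$. We claim that, for every $i\notin\{x,y\}$, the sum of $|b_i^{xy}-b_z^{xy}|$ over the rounds of $i$ is at most $82\tau+2$. The differences have a constant weak sign. So it suffices to prove $|\bar b_i^{xy}-\bar b_z^{xy}|\le82\tau$ after every update that leaves $i$ in the pool.

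If $\hat b_i\le\theta+4\tau$, this follows from (6) and Lemma 3(a). Otherwise $i\notin H$ and $v_i>v_z$, and $i$ failed the extra requirement in step 3. Hence the current $H$ contains distinct $x',y',z'$ with

$$\bar b_i^{x'y'}-\bar b_{z'}^{x'y'}\le10\tau.$$

At most three transpositions within the current $H$ take $(x',y',z')$ to $(x,y,z)$. In any round so far, applying a transposition $(p\,p')$ to the triple changes

$$\mathbb E[F(\sigma_i-\sigma_{z'})\mathbf 1_{\mathcal E_{x'y'}}]$$

by at most $2\mathbb E|F-F^{pp'}|\le4|b_p-b_{p'}|$. This is because, by a change of variables, the transposition can be applied to $F$ instead. By (6), the three transpositions contribute at most $72\tau$ in total. This proves the claim.

Since $|W|<3k$, the event $\mathcal E_{xy}$ has probability at least $2/9$ in every round. Conditioned on it, the duel is the second experiment of Lemma 4, with pool $W\setminus\{x,y\}$, team size $k-1$, $\xi=\sigma_x$ and $d_0=v_x-v_y$. The means of this experiment are $b_i^{xy}/\Pr[\mathcal E_{xy}]$. By Lemma 3(a), also $|\mathbb E[F\xi\mid\mathcal E_{xy}]|\le\frac94|b_x-b_y|$. Summing Lemma 4 over the rounds gives

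$$t_m\,\varphi\big((k-1)|v_a-v_z|\big)=O(m\tau)$$

for every $a\notin\{x,y\}$ in the final pool.

The roles of $x,y,z$ can be permuted, and the pool contains a fourth player. Hence any two members of the pool are joined by at most four steps that each satisfy this bound. Subadditivity and $k\le2(k-1)$ yield (8). ∎

*Proof of Lemma 10.* Let $\underline v$ be the smallest strength in $W$ and let $R$ be the range, so that $\varphi(kR)\le\varepsilon$. By Lemma 9, every survivor has strength at least $\underline v$, and every player outside $V$ has strength at most $\underline v+R$. Therefore

$$v([k])\le k\underline v+\sum_{u\in V}(v_u-\underline v)+kR\le v(A)+kR,$$

and $\ell(A)\le\varepsilon$.

If $A$ is certified, then $\varphi(v(A)-v(B))>\varepsilon\ge\varphi(kR)$. So $v(A)>v(B)+kR\ge k(\underline v+R)$. A team disjoint from $A$ contains no star, so it is weaker than $A$.

Otherwise $\varphi(v(A)-v(B))\le3\varepsilon$. Every team $A'\subseteq N$ has $v(A')\ge k\underline v\ge v(B)-kR$. Hence

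$$\varphi\big(v([k])-v(A')\big)\le\varphi\big(v(A)-v(B)+2kR\big)\le5\varepsilon.$$

This bounds $\ell(A')$. Taking $A'=[2k]\setminus[k]$ bounds $\gamma$. ∎

*Proof of Lemma 11.* We have

$$2v(U\cup X)-v([2k])=g+Y,\qquad 2v(U\cup X')-v([2k])=g-Y.$$

If step 1 fires, the good event and Lemma 5(a) show that the sign of $Y$ is identified correctly. Observation 1 then shows that the certified team is Condorcet winning.

Suppose $z$ is retired after $s$ rounds as the partner of $u$. Over these rounds, the means of the pair sum to more than $2\rho(s)$. The means of the block have a constant weak sign, and step 1 did not fire, so their absolute values sum to at most $2\rho(s)$. Lemma 5(a) gives $v_u-v_z>|Y|$.

If no replacement is left, then fewer than $q$ members of $Z$ are unretired. So one of the players from condition 2 of Definition 8 has been retired, and $g>|Y|$. Hence $U\cup X$ is Condorcet winning.

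By (2) and Observation 1, a duel on the lineup of round $s$ has regret at most $f_s$. To bound the sum, let $s_z$ be the number of rounds that $z$ serves as a partner. If $s_z\ge1$, its score over these rounds is at most $3\rho(s_z)+1$, since it was not retired earlier. So its means sum to at most $5\rho(s_z)$. Likewise, the absolute means of the block sum to at most $3\rho(t)$. We have $\sum_zs_z\le kt$. Lemma 5(b) with $J=\emptyset$ and the Cauchy–Schwarz inequality give

$$\sum_sf_s\le4\Big(3\rho(t)+5\sum_z\rho(s_z)\Big)\le48\sqrt{nktL}\le\varepsilon t$$

for large $K$.

If all $t$ rounds are played, then $\varphi(|Y|)\le\min_sf_s\le\varepsilon$. Observation 1 gives $\ell(U\cup X)\le\varphi(|Y|)$. ∎

*Proof of Lemma 12.* *Weigh* used at most $n$ partner sets. Those used for at least $t/(2n)$ rounds account for at least half of its $t$ rounds. So one of them has $f_s\le2\varepsilon$.

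Each of these sets is tested for no more rounds than it was used. Hence the selection takes at most $t$ duels and has regret at most $\sum_sf_s\le\varepsilon t$. The selected duel has mean at most $4\varepsilon$. By (2) and $\varphi(|Y|)\le\varepsilon$,

$$\varphi(D(S))\le\varphi\big(v(U)-v(Z')\big)\le5\varepsilon.$$

The remaining duels, at most $9t$, are played on $S$ and have regret at most $5\varepsilon$ each. A certified side has mean outcome greater than $5\varepsilon$. It therefore leads by more than $D(S)$ and is Condorcet winning by Observation 1.

Suppose nothing is certified. Fix one matching and let $J$ be its set of resolved pairs. These pairs are oriented correctly. So in one of the two duels, the first team leads by at least $\sum_{j\in J}|d_j|$. Hence $\varphi(\sum_{j\in J}|d_j|)\le7\varepsilon$. Every unresolved pair has $|c_j|\le2\rho(t)/t$. By subadditivity and Lemma 5(b),

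$$\varphi\Big(\sum_j|d_j|\Big)\le14\varepsilon+8k\rho(t)/t\le15\varepsilon.\tag{9}$$

The Laplacian of the union of the three matchings has spectral gap at least $3-2\sqrt2>1/6$. So every set of $p\le k$ vertices is left by at least $p/12$ edges. Let $S^+$ and $S^-$ be the stronger and weaker halves of $S$. Integrating the edge bound over the level sets of $v$ above and below a median gives

$$v(S^+)-v(S^-)\le12\sum_{\text{edges }ij}|v_i-v_j|.$$

Finally, $v(S^-)\le v([2k]\setminus[k])$, and consequently $v([k])\le v(S^+)+D(S)$. Thus

$$v([k])-v([2k]\setminus[k])\le D(S)+v(S^+)-v(S^-).$$

With (9) and subadditivity, $\gamma\le5\varepsilon+36\cdot15\varepsilon$. ∎

## D Proofs of Section 6

*Proof of Theorem 13.* We use a change of measure in the style of Auer et al. (2002). Let $\varphi(x)=\tanh(x/2)$, and choose $\lambda$ with $\varphi(\lambda k)=\gamma$. Then $2\gamma\le\lambda k\le\min\{1,3\gamma\}$. Draw a uniformly random set $G$ of $k$ players. Give its members strength $\lambda$ and everyone else strength $0$.

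The Condorcet gap is $\gamma$. All differences in team strength lie in $[-1,1]$, where $1/3\le\varphi'\le1/2$. Hence $\Delta=\Theta(\lambda)=\Theta(\gamma/k)$. A team $A$ can be opposed by all of $G\setminus A$, so concavity gives

$$\ell(A)\ge\big(1-2|A\cap G|/k\big)\gamma.\tag{10}$$

Generate $G$ as $G_0\cup\{i\}$, where $G_0$ is uniform of size $k-1$ and $i$ is uniform outside $G_0$. Compare the instance in which $G_0$ is strong with the one in which $G$ is strong. Only duels containing $i$ differ, and each has Kullback–Leibler divergence at most $\lambda^2/8$.

Under $G_0$, the expected number of the first $t$ duels containing $i$, averaged over $i$, is at most $2kt/(n-k+1)\le4kt/n$. Let $\alpha$ be the average total variation distance between the two histories. By the chain rule and the inequalities of Pinsker and Jensen,

$$\alpha\le\lambda\sqrt{kt/n}\le1/20.$$

Let $C$ be a set of fixed size chosen after these duels, and put $p=\mathbb E|C\cap G|/k$. Under $G$, the player $i$ belongs to $C$ with probability $p$, and so does a random member of $G_0$. Under $G_0$, both probabilities are at least $p-\alpha$. Moreover, under $G_0$ the player $i$ is uniform outside $G_0$ independently of $C$. Summing over all players gives $|C|\ge n(p-\alpha)$, and hence

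$$p\le|C|/n+1/20.$$

For a recommended team, $p\le1/4$. By Markov's inequality, it contains fewer than $3k/8$ members of $G$ with probability at least $1/3$. Then (10) proves (a).

For the lineup $C$ of duel $t+1$, we have $p\le9/20$. By (10), both teams have loss at least $(1-2|C\cap G|/k)\gamma$. The expectation of this quantity is at least $\gamma/10$, which proves (b). ∎

*Proof of Proposition 14.* Give a uniformly random set $G$ of $k$ players strength $1$ and the others strength $0$. Let $\varphi(x)=\operatorname{sign}(x)$ for $|x|\ge k/3$, and $\varphi(x)=e^{-k}\operatorname{sign}(x)$ otherwise. Then $\gamma=1$.

Call a team *rich* if it contains at least $k/3$ members of $G$. A team that is not rich has loss $1$. The outcome of a duel without a rich team is within $e^{-k}$ of a fair coin in total variation. By Hoeffding's inequality for sampling without replacement, a fixed team is rich with probability at most

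$$e^{-2k(1/3-1/5)^2}\le e^{-k/30}.$$

Couple the learner with a copy that receives fair coins. The teams used by the copy are independent of $G$. So the probability that the learner recommends a rich team after $t$ duels is at most $(2t+1)e^{-k/30}+te^{-k}$. For this to reach $1/2$, we need $t=e^{\Omega(k)}$. ∎
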